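# Is Pairwise Coordination Fast Enough? Exponential Lower Bounds for Neighborhood-Optimal Coverage Control with Unit Weights and Harmonic Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage algorithm of Iwase et al. (AAMAS 2024) lets pairs of neighboring agents re-optimize until they reach a neighborhood optimum. Its published iteration bound is polynomial when the weights are 0 or 1 and the sensing function is $g(d)=1/(1+d)$. We show that this bound is false and cannot be replaced by another polynomial. On an obstacle-free grid of polynomial size, there is an initial allocation of $n$ agents from which every run needs $2^{\Omega(n)}$ iterations to stop. On graphs of diameter $d_{\max}$ and size polynomial in $d_{\max}$, the worst-case number of improving iterations is $e^{(1+o(1))d_{\max}}$. Both lower bounds extend to any improving method that moves a bounded number of agents at a time and continues until no pair can improve. Finally, if the partition must be Voronoi and all neighboring pairs are tested, finding a stable allocation is PLS-complete on unweighted graphs. These results concern exact convergence: the gains along the long runs are very small.

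## 1 Introduction

In coverage control, a team of agents seeks positions from which it senses a set of points of interest well [2]. Distributed methods improve an allocation through local moves and stop when no such move helps. Their usefulness depends on where they stop and on how long they take.

Durham et al. [5] let two neighbors re-divide their territories optimally, and proved convergence in finite time. Marden [13] combined local moves with a broadcast of the minimum utility on a line. Recently, Iwase et al. [8] carried this approach to arbitrary graphs with their neighborhood optimum algorithm (NBO). Section 3.4 of [8] bounds its number of iterations. For 0/1 weights and $g(d)=1/(1+d)$, the setting of that paper's running example, the bound is polynomial in the size of the environment.

Such a bound looks plausible, because known results on local search mostly fall into three groups:

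1. If the objective is a polynomially bounded integer, improving sequences are short. This is the usual situation for unweighted problems (see [12]).
2. If small gains are rejected, the acceptance threshold bounds the number of moves. Sadeghi et al. [14] use this for coverage.
3. If the input contains numbers of high precision, local search can be slow. Lloyd's method can take exponentially many steps in the plane [15], and single-swap search for weighted metric facility location is PLS-complete [1].

The third group includes very sparse constraint problems. Kaznatcheev et al. [10] found exponentially long ascents on a path of constraints. All ascents from some start can be long at pathwidth three [11]. Heimann et al. [7] obtain the same when each constraint has two variables and each variable occurs at most twice. These constructions use exponentially large weights.

In this paper, we show that NBO behaves like the third group although its input has no large numbers. Sums of unit fractions can differ by exponentially small amounts, so the positions of polynomially many targets can do the work of exponential weights. We use this to embed a slow chain of constraints in a plain grid. Slow chains are not new [7, 10]. Our contributions are the embeddings with unit weights, the exact exponent, and the hardness result.

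Section 2 gives the model. Section 3 states the results and outlines the constructions. The appendices contain the full proofs.

## 2 Model

### 2.1 Coverage Problems

We follow [8]. The environment is a connected graph with unit edge lengths on a set $C$ of $m$ locations. We write $|a-c|$ for the shortest-path distance and $d_{\max}$ for the diameter. Each location has a weight $v_c\in\{0,1\}$, and those of weight 1 are *targets*. **Throughout, $g(d)=1/(1+d)$.** A set $Y$ of locations collects from $U\subseteq C$ the value

$$G(Y;U)=\sum_{c\in U}v_c\max_{a\in Y}g(|a-c|).$$

An *allocation* $x$ places $n\ge2$ agents at distinct locations. The objective is $G(x)=G(x;C)$.

A *state* $(x,\mathcal P)$ adds a partition of $C$ into territories $\mathcal P_i\ni x_i$. Agent $i$ has utility $u_i=G(x_i;\mathcal P_i)$, so $\sum_i u_i\le G(x)$. Equality holds for the *Voronoi partition*, which gives each location to its nearest agent and breaks ties by index. Two agents are *neighbors* if an edge joins their territories. We write $\mathcal P_{ij}=\mathcal P_i\cup\mathcal P_j$ and $u_{\min}=\min_i u_i$, and

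$$M_k(U)=\max_{Y\subseteq U,\ |Y|\le k}G(Y;U),\qquad V=\max_i\max_{c\in\mathcal P_i}\big[G(\{x_i,c\};\mathcal P_i)-u_i\big].$$

### 2.2 The Neighborhood Optimum Algorithm

NBO starts from the Voronoi partition of an initial allocation. Each iteration builds a spanning tree of the neighbor graph. The algorithm stops if the following hold, the last two for every tree edge $\{i,j\}$:

- **(N1)** $V\le u_{\min}$;
- **(N2)** $M_3(\mathcal P_{ij})-M_2(\mathcal P_{ij})\le u_{\min}$;
- **(N3)** $u_i+u_j=M_2(\mathcal P_{ij})$.

Otherwise it picks a tree edge $\{i,j\}$. If this pair satisfies (N2), it performs *Step a*: the two agents move to locations attaining $M_2(\mathcal P_{ij})$, and each location of $\mathcal P_{ij}$ goes to the nearer of them. The other branch, Step b, never occurs in our runs. A *run* may choose trees, edges and ties arbitrarily.

### 2.3 Convergence Rate

The analysis in [8] uses the potential $\phi=\sum_i u_i+[V-u_{\min}]_+$, where $[z]_+=\max(z,0)$. We call an iteration *improving* if it increases $\phi$. For 0/1 weights, [8] asserts that every improvement is at least $g(d_{\max})$, which leads to at most $2nm(1+d_{\max})$ iterations. However, a difference of sums can be smaller than all of their terms.

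**Example 1.** An agent has two targets, at distances 2 and 6. She moves so that both are at distance 3. Every term is at least $1/7$, but she gains $\frac14+\frac14-\frac13-\frac17=\frac1{42}$.

To cover other algorithms, we define a *$k$-walk* as a sequence of allocations in which each step relocates at most $k$ agents. These agents need not be neighbors, may jump anywhere, and may use full information. A step is *improving* if it increases $G$. An allocation is *pair-stable* if no relocation of at most two agents increases $G$.

## 3 Lower Bounds on Convergence

### 3.1 Key Notions

Let $L(D)=\operatorname{lcm}(1,\dots,D)$. By the prime number theorem, both $L(D)$ and the product of the primes up to $D$ are $e^{(1+o(1))D}$ [6, Ch. XXII]. We state the results first.

**Theorem 1 (Grids).** *Let $n$ be sufficiently large and $2\le k\le n$. There is an obstacle-free rectangular grid with $m\le(n2^k)^{O(1)}$ locations and 0/1 weights, and an allocation $x^0$ of $n$ agents, such that each of the following makes at least $2^{n-k}/(2k)$ improving steps:*

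- *every run of NBO from $x^0$ that stops;*
- *every $k$-walk from $x^0$ to a pair-stable allocation that keeps $G$ above $G(x^0)-1/m$.*

With $k=2$, NBO needs $2^{n-4}$ iterations on a grid of size polynomial in $n$. On general graphs we can determine the exponent.

**Theorem 2 (Exact exponent).**

*(a) With 0/1 weights, a sequence of states along which $\phi$ strictly increases has at most $2m\,L(d_{\max}+1)=m\,e^{(1+o(1))d_{\max}}$ steps. The same holds for allocations and $G$.*

*(b) Fix $k\ge2$. For all large $D$ there is an instance with all weights equal to 1, $m\le D^{O(k)}$ and $d_{\max}=(1+o(1))D$, and an allocation $x^0$, with the following property. Every run of NBO from $x^0$ that stops makes at least*

$$\frac{L(D)}{96kD^{k+1}}=e^{(1-o(1))d_{\max}}$$

*improving steps. So does every $k$-walk from $x^0$ to a pair-stable allocation that keeps $G$ above $G(x^0)-1/12$.*

On the instances of both theorems, NBO does stop almost surely if it picks tree edges uniformly at random.

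Part (a) is immediate, since $\phi$ and $G$ are multiples of $1/L(d_{\max}+1)$ in $[0,2m]$. The lower bounds rest on a converse, which is the classical partial fraction decomposition.

**Lemma 1.** *Let $\emptyset\ne S\subseteq\{2,\dots,D\}$, and let $z\in[0,1]$ be a multiple of $1/\operatorname{lcm}(S)$. In time polynomial in $D$ one can find integers $0\le\gamma_t\le2D^2$ with $\sum_{t\in S}\gamma_t/t=D+z$.*

*Proof.* The numbers $\operatorname{lcm}(S)/t$ have greatest common divisor 1. Euclid's algorithm therefore gives integers $\gamma_t$ with $\sum\gamma_t/t=z$. Reduce each $\gamma_t$ modulo $t$. The sum now lies in $[0,D)$ and falls short of $D+z$ by an integer $r\in[0,D+1]$. Add $rt$ to one coefficient $\gamma_t$. It is then at most $D-1+D(D+1)\le2D^2$. ∎

### 3.2 High Level Description of the Constructions

A *constraint system* has $n$ constraints over variables with values in $\{0,\dots,q-1\}$. Each variable occurs in at most two constraints. Constraint $i$ has a set $A_i$ of allowed assignments, called *labels*, with integer costs $f_i\ge0$. A choice $a=(a_1,\dots,a_n)$ of labels is *consistent* if they agree on shared variables. Its *energy* is $E(a)=\sum_i f_i(a_i)$, and we put $E_{\max}=\sum_i\max f_i$.

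The *gear system* has parameters $n$ and $b,k\ge2$, with $q=2b^k$. Its variables are $y_0=0$ and $y_1,\dots,y_n$. The labels of constraint $i$ are the pairs $(y_{i-1},y_i)$ whose *slack*

$$s_i=(b\,y_{i-1}-y_i)\bmod q$$

is at most $b$. The cost is $w_is_i$, where $w_n=1$ and $w_i=bw_{i+1}+1$. Informally, each gear must turn $b$ times for every turn of the previous one.

**Example 2.** For $b=2$ and $n=3$ we have $w=(7,3,1)$. Increasing one variable at a time takes the slacks through

$$100\to020\to012\to011\to010\to002\to001\to000.$$

Each step lowers the energy by 1.

We turn each label into a location, called a *site*. The sites of one constraint form a *room*. The targets have three tasks:

- They keep exactly one agent in each room, standing on a site.
- Targets between rooms penalize inconsistent labels.
- Targets placed by Lemma 1 set the value of each site with exponential precision.

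On the grid, we arrange a room along a diagonal. Sliding a target along the anti-diagonal through one site then changes its distance to that site, but to no other site of the room. The sites can therefore be tuned independently.

### 3.3 Centralized Computation

One might try to skip the long run and compute a stable allocation directly. We consider the version in which, as in [5], all neighboring pairs are tested.

**Theorem 3.** *The following problem is PLS-complete. Given a connected graph with all weights equal to 1, and a number of agents $2\le n\le m$, find an allocation whose Voronoi partition satisfies (N1), and satisfies (N3) for every pair of neighbors.*

Thus this problem has no polynomial algorithm unless all of PLS [9] has one. On the hard instances, every solution also satisfies (N2). The requirement is stronger than NBO's stopping rule, which tests only a spanning tree and allows other partitions. We do not claim PLS-hardness for that weaker rule.

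## 4 Conclusion

With unit weights and $g(d)=1/(1+d)$, NBO has no polynomial iteration bound, even on a rectangle. No choice of schedule or communication tree helps. Neither do coalitions of any fixed size with full information, as long as they improve the objective until no pair can. On graphs of size polynomial in the diameter, the worst-case number of improving steps is $e^{(1+o(1))d_{\max}}$.

The instances are large and start from a chosen allocation, so they do not contradict the experiments of [8]. Their total gain is also small. Accepting only gains of at least $\epsilon$ limits the number of moves to $2m/\epsilon$. This dependence on $\epsilon$ is essentially the best possible. With $\epsilon=1/L(D)$, the instances of Theorem 2(b) have size $\operatorname{polylog}(1/\epsilon)$, every improvement along a run is at least $\epsilon$, and $1/(\epsilon\operatorname{polylog}(1/\epsilon))$ moves are needed. Whether Theorem 3 holds on grids with 0/1 weights remains open.

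## References

[1] S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. *Theoretical Computer Science* 754, 2019.

[2] J. Cortés, S. Martínez, T. Karatas, F. Bullo. Coverage control for mobile sensing networks. *IEEE Trans. Robotics and Automation* 20(2), 2004.

[3] D. Dumrauf, B. Monien. On the PLS-complexity of maximum constraint assignment. *Theoretical Computer Science* 469, 2013.

[4] D. Dumrauf, T. Süß. On the complexity of local search for weighted standard set problems. arXiv:1004.0871, 2010.

[5] J. W. Durham, R. Carli, P. Frasca, F. Bullo. Discrete partitioning and coverage control for gossiping robots. *IEEE Trans. Robotics* 28(2), 2012.

[6] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers.* Oxford University Press.

[7] S. Heimann, H. P. Hoang, S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.

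[8] T. Iwase, A. Beynier, N. Bredeche, N. Maudet, J. R. Marden. Is limited information enough? An approximate multi-agent coverage control in non-convex discrete environments. *AAMAS*, 2024. arXiv:2401.03752.

[9] D. S. Johnson, C. H. Papadimitriou, M. Yannakakis. How easy is local search? *J. Computer and System Sciences* 37(1), 1988.

[10] A. Kaznatcheev, D. A. Cohen, P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *JAIR* 69, 2020.

[11] A. Kaznatcheev, W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[12] Y. Kobayashi, K. Kurita, Y. Yamaguchi. Finding one local optimum is easy – but what about two? arXiv:2507.07524, 2025.

[13] J. R. Marden. The role of information in distributed resource allocation. *IEEE Trans. Control of Network Systems* 4(3), 2017.

[14] A. Sadeghi, A. B. Asghar, S. L. Smith. Approximation algorithms for distributed multi-robot coverage in non-convex environments. arXiv:2005.02471, 2020.

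[15] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.

## A From Gears to Coverage

**Lemma 2.** *The gear system has the following properties.*

1. *Some consistent choice has energy $E_{\max}$, and $b^n\le E_{\max}<4b^n$.*
2. *From a consistent choice of positive energy, changing one variable gives a consistent choice whose energy is lower by 1.*
3. *If two consistent choices differ in at most $k$ labels, their energies differ by at most $kq$.*

*Proof.* (1) Every slack vector in $\{0,\dots,b\}^n$ determines a consistent choice. Take all slacks equal to $b$, and use $b^{n-i}\le w_i<2b^{n-i}$.

(2) Let $i$ be the largest index with $s_i>0$, and increase $y_i$ by 1 modulo $q$. Then $s_i$ drops by 1 and, if $i<n$, $s_{i+1}$ goes from 0 to $b$. The energy drops by 1.

(3) Split the indices of the changed labels into maximal intervals, and let $[h,j]$ be one of them. Write $\Delta$ for the change in a quantity. Then $\Delta y_{h-1}=0$, and $\Delta y_j=0$ unless $j=n$. Define integers

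$$t_{h-1}=0,\qquad t_i=b\,t_{i-1}-\Delta s_i\quad(h\le i\le j).$$

By induction, $t_i\equiv\Delta y_i\pmod q$ and $|t_i|\le b+\dots+b^k<q$. So $t_j=0$ if $j<n$, and $w_jt_j=t_j$ in every case. Hence

$$\sum_{i=h}^j w_i\Delta s_i=\sum_{i=h}^j w_i(bt_{i-1}-t_i)=-\sum_{i=h}^j t_i .$$

Summing over the intervals gives $|\Delta E|\le kq$. ∎

We identify labels with their sites and ignore the order of the agents in an allocation. An instance with $n$ agents *realizes* a constraint system with step $\delta>0$ and margin $\mu\ge2\delta(E_{\max}+1)$ if, for some $G_0$:

- **(R1)** $G_0-\delta E(a)-\delta/2\le G(a)\le G_0-\delta E(a)$ for every consistent $a$;
- **(R2)** $G(x)\le G_0-\mu$ for every other allocation $x$.

In particular, every consistent $a$ has $G(a)\ge G_0-\mu/2$.

A realization of the gear system is a *chain* if $C$ is partitioned into consecutive zones $K_1,B_1,K_2,\dots,B_{n-1},K_n$ satisfying the conditions below. We set $B_0=B_n=\emptyset$.

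- **(C1)** Room $i$ lies in $K_i$. Every edge stays in one zone or joins consecutive zones.
- **(C2)** For consistent $a$, locations before $B_i$ are strictly closer to $a_i$ than to $a_{i+1}$. Locations after $B_i$ are strictly closer to $a_{i+1}$ than to $a_i$.
- **(C3)** For consistent $a$, each target in $B_i$ is strictly closer to one of $a_i,a_{i+1}$, and $y_i$ determines which.
- **(C4)** For some $u$ and all $i$, every site of room $i$ collects at least $u$ from $K_i$. Moreover, $M_3(B_{i-1}\cup K_i\cup B_i\cup K_{i+1}\cup B_{i+1})\le3u$ for $i<n$.

**Lemma 3.** *Consider a chain realization of the gear system, and let $x^0$ be the consistent choice of energy $E_{\max}$. Every $k$-walk from $x^0$ to a pair-stable allocation that keeps $G$ above $G(x^0)-\mu/2$ makes at least $b^{n-k}/(2k)$ improving steps. So does every run of NBO from $x^0$ that stops.*

*Proof.* By (R2), such a walk visits only consistent choices. By (R1), lower energy means strictly larger $G$. A variable occurs in at most two labels, so Lemma 2(2) shows that the walk ends at energy 0. By Lemma 2(1) and (3), at least $b^n/(kq)=b^{n-k}/(2k)$ of its steps lower the energy.

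For NBO, call a state *regular* if, after renumbering the agents:

- $x$ is consistent, with agent $i$ in room $i$;
- $K_i\subseteq\mathcal P_i\subseteq B_{i-1}\cup K_i\cup B_i$;
- each target belongs to its nearest agent.

By (C2), the nearest agent to a location of $K_i$ is $i$, and the nearest agents to a location of $B_i$ are among $i,i+1$. So the initial state is regular.

In a regular state the neighbor graph is the path $1,\dots,n$, by (C1) and connectedness. This path is the only spanning tree. For neighbors $i,j$, condition (C4) gives

$$M_3(\mathcal P_{ij})-u_i-u_j\le u\le u_{\min}.$$

This implies (N2). It also implies (N1), because $G(\{x_i,c\};\mathcal P_i)+u_j\le M_3(\mathcal P_{ij})$ for $c\in\mathcal P_i$. Thus $\phi=\sum_i u_i=G(x)$, and the next iteration, if any, is Step a on some pair $\{i,i+1\}$.

Step a does not lower $\sum_i u_i$, so by (R2) the new allocation is consistent. By (C2), the locations of $\mathcal P_{i,i+1}$ outside $B_i$ go to the agent of the same room as before. The targets of $B_i$ go to the nearer agent. Variables shared with agents who did not move are unchanged, so by (C3) the targets of the other zones $B_j$ still have the right owners. The new state is regular.

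Suppose a regular state has positive energy. The change in Lemma 2(2) involves only the agents of some pair $\{i,i+1\}$, and it increases $G$. By (C2) and (C3), the targets whose nearest agent is in this pair are the same before and after the change. So the gain occurs inside $\mathcal P_{i,i+1}$, and (N3) fails for that pair.

At energy 0, the allocation maximizes $G$, so (N3) holds. Therefore NBO stops exactly at energy 0, and a run that stops is a walk of the kind treated above. ∎

At positive energy, a uniformly random tree edge is improving with probability at least $1/(n-1)$. This gives the almost sure termination mentioned in Section 3.1.

## B Proof of Theorem 1 (Grids)

We realize the gear system with $b=2$ and $q=2^{k+1}$.

**Parameters.** Let $D=n^2$, let $S$ be the set of primes in $[7,D]$, and let $Q$ be their product. Let $h$ be the least integer with $3^h>2D^2$. The number of targets will be

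$$N=\big(3+3q(n-1)\big)\big(3+2h|S|\big)+(n-1)(q-1).$$

We use three lengths,

$$\lambda=30N+1,\qquad \Lambda=10ND^3\lambda,\qquad T=60nqN\Lambda,$$

each of which is $(n2^k)^{O(1)}$. Put $\mu=1/(9T^2)$ and $\delta=\mu/2^{n+3}$. By Lemma 2(1), $\mu\ge2\delta(E_{\max}+1)$. For large $n$ we have $Q\ge2^{n^2}$, while $1/\delta=2^{O(n)}$. So we may assume $n/Q\le\delta/2$.

**Grid.** The environment is $\{0,\dots,2nT\}\times\{0,\dots,2T\}$. Zone $B_i$ consists of the columns within $T/2$ of column $2iT$. The remaining blocks of columns are $K_1,\dots,K_n$. Let $O_i=((2i-1)T,T)$, and write

$$\langle\alpha,\beta\rangle_i=O_i+(\alpha+\beta,\ \alpha-\beta).$$

For fixed $i$, the distance between two such points is $2\max(|\Delta\alpha|,|\Delta\beta|)$.

**Sites.** A label $(y,y')\in A_i$ with slack $s$ has *rank* $\rho=3y+s\in\{0,\dots,3q-1\}$. The rank determines the label. Its site is $\langle\rho\Lambda,2y'\rangle_i$.

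**Clusters.** Each site $a$ has a *cluster* of targets on the anti-diagonal through it.

- The *marker* consists of the three targets $a$ and $a\pm(1,-1)$.
- For each $p\in S$, each $0\le j<h$ and each sign, there is a *switch*. It is one target at $a\pm\frac{r-1}{2}(1,-1)$, where $r=3^jp\lambda$ if the switch is *on* and $r=5\cdot3^jp\lambda$ if it is *off*. The site collects $1/r$ from it.

For each sign, the possible values of $r$ are distinct odd multiples of $\lambda$, and they are at most $10D^3\lambda$. Since $5D^3\lambda+2q\le\Lambda$, two facts follow.

- A site of rank $\rho'\ne\rho$ in the same room is at distance exactly $2\Lambda|\rho-\rho'|$ from every target in the cluster of $a$, whatever the switches.
- All clusters of room $i$ lie within distance $6q\Lambda\le T/10$ of $O_i$.

**Border targets.** For $1\le i<n$ and $1\le r<q$, put a target $c_{i,r}$ at $(2iT+\sigma_r,0)$. Its offset $\sigma_r$ and its *reference distance* $\pi_r$ are

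$$\sigma_r=(6r-1)\Lambda/2+2r-1,\qquad \pi_r=2T+\sigma_r-4r+2 .$$

Since $\sigma_r\le T/10$, this target lies in $B_i$. Every site is at distance at least $T$ from all targets outside the clusters of its room.

Condition (C1) is clear. A location before $B_i$ is closer to $O_i$ than to $O_{i+1}$ by more than $T$, and symmetrically after $B_i$. So (C2) holds, even for inconsistent choices of one site per room.

For a site $a$ of room $i$, define

$$F(a)=G(a;K_i)+\sum_{c_{j,r}\in B_{i-1}\cup B_i}\big[g(|a-c_{j,r}|)-g(\pi_r)\big]_+ .$$

Also put $\Pi=(n-1)\sum_r g(\pi_r)$.

**Lemma 4.** *Let $a$ have one site in each room. If $a$ is consistent, then $G(a)=\Pi+\sum_iF(a_i)$. Otherwise $G(a)\le\Pi+\sum_iF(a_i)-\mu$. Condition (C3) holds.*

*Proof.* By (C2), $K_i$ is served by $a_i$, and $B_i$ by $a_i$ or $a_{i+1}$. Let $y'$ be the value that $a_i$ gives to the variable $y_i$. Let $y$ be the value that $a_{i+1}$ gives to it, and let $\rho\in\{3y,3y+1,3y+2\}$ be the rank of $a_{i+1}$. The target $c=c_{i,r}$ lies below both sites and between their columns. Therefore

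$$|a_i-c|=2T+\sigma_r-4y'=\pi_r+4(r-y')-2,$$

$$|a_{i+1}-c|=2T-\sigma_r+2\rho\Lambda=\pi_r+(2\rho-6r+1)\Lambda .$$

Neither distance equals $\pi_r$. The first is below $\pi_r$ exactly when $r\le y'$, and the second exactly when $r>y$. So exactly one is below $\pi_r$ for every $r$ if and only if $y=y'$. This gives (C3).

Let $X$ and $Y$ be the values of $g$ at these two distances, and let $P=g(\pi_r)$. Then

$$\max(X,Y)\le P+[X-P]_++[Y-P]_+ .$$

Equality holds if exactly one of $X,Y$ exceeds $P$. Otherwise the gap is $\min(|X-P|,|Y-P|)$. This is at least $\mu$, because the two distances and $\pi_r$ are integers below $3T$. Summing over all border targets proves the lemma. ∎

**Lemma 5.** *There are a number $F_0\ge5/3$ and a setting of the switches such that every site $a$ of every room $i$ satisfies*

$$F_0-\delta f_i(a)-1/Q\le F(a)\le F_0-\delta f_i(a).$$

*Proof.* Let $\Phi\ge5/3$ be the value that a site collects from its own cluster when all switches are off. It is the same for all sites. Put $\theta=4/(5\cdot3^{h-1}\lambda)$, so that $2/(5D^2\lambda)\le\theta\le1$.

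Turning on a switch with indices $(p,j)$ adds $\theta\,3^{h-1-j}/p$. There are two such switches. By ternary expansion, we can therefore add $\theta\gamma_p/p$ for any integer $0\le\gamma_p\le2D^2$. Then

$$F(a)=\Phi+\theta\sum_{p\in S}\gamma_p/p+R(a),$$

where $R(a)$ comes from the other clusters of the room and from the border targets. The term $R(a)$ depends on no switch, and $0\le R(a)\le N/\Lambda\le\theta/2$. Also $\delta f_i(a)\le\mu\le\theta/2$.

Round $1-(R(a)+\delta f_i(a))/\theta\in[0,1]$ down to a multiple $z$ of $1/Q$. Choose the $\gamma_p$ by Lemma 1. The claim follows with $F_0=\Phi+\theta(D+1)$. ∎

Fix this setting. Put $\omega=1/(6q\Lambda)$ and $\eta=N/T=\omega/(10n)$.

**Lemma 6.** *If a set $Y$ of locations contains a non-site, or two sites of one room, then $G(Y;C)\le|Y|(F_0+\eta)-\omega$.*

*Proof.* A site of room $i$ collects at most $F_0$ from $K_i$ and at most $\eta$ from the rest of the grid.

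Next consider a non-site. Regard each marker as one group, and each other target as its own group. Groups are at least $2\lambda$ apart, so at most one is at distance less than $\lambda$ from a given location. A non-site collects at most $1+\frac13+\frac15=\frac{23}{15}$ from that group. Indeed, this is the value at an end of a marker, and a location off the marker collects at most $3/2$ from it. The other groups give at most $N/\lambda\le1/15$. So a non-site collects at most $8/5\le F_0-\omega$.

Finally, $G(Y;C)\le\sum_{a\in Y}G(a;C)$. If $Y$ contains two sites $a,a'$ of one room, this sum overcounts the target at $a$ by at least $g(|a-a'|)\ge\omega$. ∎

*Proof of Theorem 1.* Put $G_0=\Pi+nF_0$. Lemmas 4 and 5 give (R1), since $n/Q\le\delta/2$. They also give (R2) for inconsistent choices of one site per room. For all remaining allocations, Lemma 6 gives

$$G(x)\le nF_0+n\eta-\omega\le G_0-\mu .$$

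For (C4), take $u=F_0-2\eta$. A site $a$ of room $i$ has

$$G(a;K_i)\ge F(a)-\eta\ge F_0-\mu-\eta\ge u .$$

The five zones in (C4) contain only two rooms. By Lemma 6, three locations in them collect at most $3F_0+3\eta-\omega\le3u$.

So the instance is a chain realization. Its size is $m=(2nT+1)(2T+1)$, and $1/m\le\mu/2$ for $n\ge5$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 2 (Exact exponent)

Part (a) was proved in Section 3.1. For part (b), we give a construction that also serves for Theorem 3.

Take a constraint system whose constraints are connected through shared variables. Assume that a variable shared by constraints $i<j$ takes at least two values in $A_i$ and all $q$ values in $A_j$. The gear system has this property. Let $D\ge2$ satisfy $L:=L(D)\ge12(E_{\max}+1)$. Every location below has weight 1.

1. **Base graph $H$.** Make each $A_i$ a clique. For each variable $y$ shared by $i<j$ and each value $r$, add a *connector* $(y,r)$. Join it to the labels of $A_i$ with $y\ne r$ and to the labels of $A_j$ with $y=r$. It has neighbors in both cliques. Encoding equality by complementary sets follows [4].
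2. **Columns.** Take the Cartesian product of $H$ with a path on levels $0,\dots,D-2$. The sites are the labels at level 0.
3. **Leaves.** For each $a\in A_i$, use Lemma 1 to write $\sum_{t=2}^D\gamma_{a,t}/t=D+1-f_i(a)/L$. Attach $(t+1)\gamma_{a,t}$ leaves to the copy of $a$ at level $t-2$.
4. **Anchors.** Let $m_0\ge n$ be the number of locations so far, and put $Z=100m_0$. For each room, add $Z$ *anchors*, each adjacent exactly to the sites of that room.

Let $K_i$ consist of the columns of $A_i$, their leaves, and the anchors of room $i$. Leaves and anchors create no shortcuts. Sites of different rooms are at distance at least 2.

**Lemma 7.** *Let $a$ have one site in each room.*

1. *Each location of $K_i$ is strictly closer to $a_i$ than to the other agents. Moreover, $G(a_i;K_i)=\kappa_i-f_i(a_i)/L$, where $\kappa_i\ge Z/2$ does not depend on $a_i$.*
2. *Let $y$ be shared by $i<j$. In $H$, each connector of $y$ is at distance 1 or 2 from each of $a_i,a_j$, depending only on the value of $y$ in that label. It is at distance at least 3 from the other agents.*
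3. *If $a_i,a_j$ agree on $y$, each connector of $y$ is adjacent to exactly one of them. Otherwise some connector of $y$ is adjacent to neither.*

*Proof.* Each site of room $i$ is within distance 1 of $a_i$, and at distance at least 2 from the other agents. Distances in the product add the level. This gives the first assertion.

The columns and anchors of $K_i$ contribute the same amount for every choice of $a_i$. A leaf attached to the column of a site $a'$ at level $t-2$ contributes $1/t$ if $a'=a_i$, and $1/(t+1)$ otherwise. So the part of $G(a_i;K_i)$ that depends on $a_i$ is

$$\sum_{t=2}^D(t+1)\gamma_{a_i,t}\Big(\frac1t-\frac1{t+1}\Big)=D+1-\frac{f_i(a_i)}L .$$

Items 2 and 3 follow from the definition of connectors. In case of disagreement, take $(y,r)$ with $r$ the value of $y$ in $a_i$. ∎

**Lemma 8.** *This instance realizes the system with $\delta=1/L$ and $\mu=1/6$.*

*Proof.* By Lemma 7, all consistent choices satisfy $G(a)=G_0-E(a)/L$ for a constant $G_0\ge nZ/2$. An inconsistent choice of one site per room loses at least $\frac12-\frac13$ on some connector, and gains on no connector column.

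In any other allocation, some room has no occupied site. Its unoccupied anchors contribute at most $1/3$ each. All other unoccupied anchors contribute at most $1/2$ each. Hence

$$G(x)\le nZ/2-Z/6+n+m_0\le G_0-1 .\qquad∎$$

*Proof of Theorem 2(b).* Take the gear system with $b=D$, and let $n$ be the largest integer with $48D^n\le L(D)$. Then $n=\Theta(D/\log D)$, and $L\ge12(E_{\max}+1)$ by Lemma 2(1).

Let $B_i$ consist of the connector columns of $y_i$. Condition (C1) is clear, and (C3) follows from Lemma 7. For (C2), a path in $H$ from $a_{i+1}$ to a vertex before $B_i$ passes through $A_i$. Every vertex of $A_i$ is strictly closer to $a_i$ than to $a_{i+1}$. The inequality extends to columns, leaves and anchors, and the other direction is symmetric. Condition (C4) holds with $u=Z/2$, since three locations collect at most $Z+3+m_0$ from the five zones.

By Lemma 3, the number of improving steps is at least

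$$\frac{D^{n-k}}{2k}>\frac{L(D)}{96kD^{k+1}} .$$

There are at most $nq(D+1)$ sites and $nq$ connectors. Each has a column of fewer than $D$ locations, and each site has $O(D^4)$ leaves. So $m=m_0+nZ\le D^{O(k)}$. The graph $H$ has diameter at most $3n$. Hence $D-2\le d_{\max}\le D+3n$, and $d_{\max}=(1+o(1))D$. ∎

## D Proof of Theorem 3 (PLS-completeness)

**Membership.** The quantity $L(m)G(x)$ is an integer with $O(m)$ bits. So finding a pair-stable allocation is in PLS, and it suffices to show that such an allocation is a solution.

If (N3) fails, moving the pair to locations attaining $M_2$ increases $G$. If (N1) fails, take $i$ and $c\in\mathcal P_i$ attaining $V$, and move an agent $l$ of minimum utility to $c$. For $l\ne i$, this gains at least $V-u_l>0$. For $l=i$, it gains because $G(c;\mathcal P_i)\ge V>u_i$.

**Hardness.** We use the following theorem of Dumrauf and Monien [3], also stated in [4]. *Consider a sum of constraints, each given by a table of nonnegative integers and involving at most three variables. Each variable has three values and occurs in at most two constraints. It is PLS-complete to find an assignment whose sum cannot be increased by changing one variable.*

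Subtract each table from its maximum to obtain costs $f_i$, and allow all assignments as labels. We may assume $n\ge2$. To connect the system, let consecutive constraints share an extra ternary variable that affects no cost. Each constraint now has at most $3^5$ labels. Apply the construction of Appendix C with the least admissible $D$. Since $D=O(\log(E_{\max}+2))$, this takes polynomial time. Let $x$ be a solution of the resulting instance.

**Lemma 9.** *The allocation $x$ has one agent on a site of each room.*

*Proof.* Each agent is equidistant from all unoccupied anchors of a given room $i$. So these anchors belong to a single agent $o(i)$. With ties broken by index, a Voronoi territory contains every shortest path from its agent to any of its locations. Hence the territory of $o(i)$ contains a site $a$ of room $i$.

Suppose that no site of room $i$ is occupied. Adding an agent at $a$ gains at least $1/6$ on each unoccupied anchor of the room. So $V\ge(Z-n)/6>m_0+1$. By (N1), every agent has utility above $m_0+1$, and must therefore own unoccupied anchors. Thus $o$ is a bijection.

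It follows that $o(i)$ owns no unoccupied anchors of other rooms. Her utility is at most $Z/3+m_0+1$. At $a$ she would collect at least $(Z-n)/2$, which is more. This violates (N3) for her and any neighbor. ∎

*Proof of Theorem 3.* Name the agents by their rooms. Let $y$ be a variable shared by $i$ and $j$. By Lemma 7, $\mathcal P_{ij}$ contains $K_i$, $K_j$ and the connector columns of $y$. Each connector of $y$ has neighbors in both rooms, so $i$ and $j$ are neighbors.

Let the two agents set $y$ to a common value and keep their other variables. By Lemma 7, the value they collect from $\mathcal P_{ij}$ changes as follows.

- Connector columns of other variables keep their distances to their owners, so they lose nothing.
- The connector columns of $y$ gain at least $1/6$ if the labels disagreed on $y$. They are unchanged in value otherwise.
- The value from $K_i\cup K_j$ changes by $-\Delta E/L$, which is at most $1/12$ in absolute value.

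By (N3), no such move gains. So the labels agree on every shared variable, and no change of a shared variable lowers $E$. The same computation applies to a variable occurring in one constraint, whose agent we pair with any neighbor. Hence $x$ encodes a locally optimal assignment.

Finally, $u_{\min}\ge Z/2$ and $M_3(\mathcal P_{ij})\le Z+3+m_0\le3u_{\min}$, so $x$ also satisfies (N2). ∎
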